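\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\I}{\mathcal{I}}
\DeclareMathOperator{\vol}{vol}

\begin{document}
\title{Universality of Abelian Neural Networks beyond Lie Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Abelian group networks are associative and commutative by construction, and they are known to approximate Abelian Lie group operations on $\R^d$.
We show that for $d\neq4$ the target needs no smoothness, no identity element and no inverses: every continuous cancellative Abelian semigroup operation can be approximated uniformly on compact sets.
Dimension four is a true exception. Some continuous Abelian group operation on $\R^4$ cannot be approximated by locally Lipschitz Abelian semigroup operations, whatever the architecture.
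In $L^p$, the networks approximate all Abelian semigroup operations when $d\geq2$. For $d=1$ we characterize the continuous operations that they approximate.
The universality results also hold for the Abelian semigroup network.
Finally, extra coordinates cannot replace cancellativity in the uniform norm: for one continuous Abelian semigroup on $\R^2$, sum pooling over $n$ elements needs $n$ latent dimensions.
\end{abstract}

\section{Introduction}
An architecture that enforces a structural constraint is most useful when it can still approximate the functions obeying that constraint.
Guarantees of this kind are available for invertibility \citep{Teshima,Ishikawa} and for permutation invariance \citep{Zaheer,Wagstaff}.

A multiset function obtained by repeating a binary operation calls for two constraints, associativity and commutativity.
\citet{Abe} enforced both by conjugating addition or multiplication with an invertible neural network, and called the resulting models the Abelian group network and the Abelian semigroup network.
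Their main theorem says that the first model is universal for Abelian Lie group operations on $\R^d$.
This is a small part of the natural target class, which consists of all Abelian semigroups.
It leaves out $\log(e^x+e^y)$, which has no identity element, and $\sqrt[3]{x^3+y^3}$, which is not differentiable.
They left the expressive power of the second model open.

This work decides, in every dimension, whether the two models are universal for the larger classes in Table~\ref{tbl}.
Two of the negative answers reach beyond these models.
The failure in dimension four applies to every locally Lipschitz model that is exactly associative and commutative.
For $d\geq2$, the failure of uniform approximation for general semigroups persists with any fixed latent dimension and an unconstrained decoder.

\begin{table}[ht]
\centering
\caption{Universality of either model, when it is built from a universal class of locally bi-Lipschitz invertible networks. The first row is due to \citet{Abe}.}
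\label{tbl}
\begin{tabular}{llccc}
\toprule
Abelian target operations & Norm & $d=1$ & $d=4$ & other $d$\\
\midrule
Lie groups & sup & yes & yes & yes\\
Continuous groups & sup & yes & no & yes\\
Continuous cancellative semigroups & sup & yes & no & yes\\
Continuous semigroups & sup & no & no & no\\
Locally bounded Borel semigroups & $L^p$ & no & yes & yes\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries and Related Work}
\subsection{Definitions}
\subsubsection{Notations}
We write $\|\cdot\|$ for the Euclidean norm, $B_s$ for the closed ball of radius $s$ about $0$, and $\otimes$ for the coordinatewise product.
Multisets are finite and nonempty, and $X+Y$ is their union with multiplicities.
The symbol $\circ$ is reserved for binary operations, so composition of maps is written by juxtaposition.
Smooth means $C^\infty$, and diffeomorphisms are smooth.
An \emph{embedding} is a continuous injection between manifolds of equal dimension without boundary. It is an open map by invariance of domain.

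\subsubsection{Universality}
A model is \emph{sup-universal} for a class if it approximates each member arbitrarily well in the uniform norm on each compact set.
It is \emph{$L^p$-universal} if the same holds in the $L^p$ norm of Lebesgue measure. Throughout, $1\leq p<\infty$.

\subsubsection{Basic Algebra}
An \emph{Abelian semigroup operation} is an associative and commutative map $\circ:\R^d\times\R^d\to\R^d$.
It defines the multiset function
\[
f_\circ(\{x_1,\dots,x_k\})=x_1\circ\dots\circ x_k .
\]
It is \emph{cancellative} if every translation $L_a(x)=a\circ x$ is injective. Group operations are cancellative.
Smoothness and Lipschitz continuity of an operation refer to the standard coordinates of $\R^d$.

\subsection{Invertible Neural Networks}
Let $\I$ be a class of homeomorphisms of $\R^d$, regarded as the available invertible networks. We assume throughout that
\begin{equation}\label{eq:U}
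\text{every diffeomorphism of $\R^d$ is a locally uniform limit of members of $\I$.}
\end{equation}
This is the property on which \citet{Abe} rely.
For $d\geq2$ it holds for deep sigmoidal flows and sum-of-squares polynomial flows combined with invertible affine layers \citep{Teshima,Ishikawa}. For $d=1$ it holds for monotonic networks \citep{Sill}.

For a homeomorphism $\phi$ of $\R^d$, put
\[
A_\phi(X)=\phi^{-1}\Big(\sum_{x\in X}\phi(x)\Big),\qquad
S_\phi(X)=\phi^{-1}\Big(\bigotimes_{x\in X}\phi(x)\Big).
\]
For $\phi\in\I$ these are the \emph{Abelian group network} and the \emph{Abelian semigroup network}. Their binary operations are the case $|X|=2$.

\subsection{Related Work}
\subsubsection{Algebraic Structures in Neural Networks}
To our knowledge, the theorem of \citet{Abe} is still the strongest universality result for these models.
\citet{Ong} encourage associativity through a penalty, and report finding no way to enforce it without losing expressivity.
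\citet{Tokar} use quasi-arithmetic pooling between a separate encoder and decoder, so their model need not define an associative operation on the input space.

\subsubsection{Topological Semigroups}
Continuous cancellative semigroups on an interval have additive generators \citep{Aczel}, which gives the case $d=1$ of Theorem~\ref{thm:sup}.
Cancellative semigroups on manifolds were related to Lie groups by \citet{BH}; see also \citet{Hofmann} and \citet{LLZ}.
Proposition~\ref{prop:lin} is a specialization of this theory, and we include a direct proof.
\citet{JF} approximated continuous triangular norms by additively generated ones. Theorem~\ref{thm:line} treats arbitrary continuous Abelian semigroups on the line, using the cancellation conditions of measurement theory \citep{Scott}.

\subsubsection{Approximation by Invertible Maps}
The smoothing of homeomorphisms for $d\neq4$ is classical, and the obstruction to quasiconformal approximation for $d=4$ is due to \citet{DS}.
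Our contribution in dimension four is a rigidity argument that transfers this obstruction from maps to binary operations.
Approximation of general maps by diffeomorphisms in $L^p$ goes back to \citet{BG}.
Our $L^p$ proof combines the contraction of small cubes, as in \citet{LLS}, with the coding of multisets by sums from \citet{Zaheer}. The additional constraint here is that the decoder must invert the encoder.

\subsubsection{Latent Dimension}
For continuous functions of $n$ unordered points in $\R^d$, sum pooling in dimension $2nd+1$ is universal \citep{Amir}.
Dimension $n$ is necessary for scalar inputs \citep{Wagstaff}, and \citet{Syed} give lower bounds for vector inputs.
Those lower bounds allow an arbitrary symmetric target for each $n$. Ours comes from a single associative operation.

\section{Main Results}
We begin with the structure of cancellative operations. We then treat the two models in turn, and finish with multiset architectures of larger latent dimension.

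\subsection{Motivation on Multiset Functions}
Cancellativity means that an element of a multiset can be recovered from the aggregate and the other elements.
On $\R^d$, this alone forces the aggregate to be a sum in suitable coordinates.

\begin{proposition}[Additive Coordinates]\label{prop:lin}
Let $\circ$ be a continuous cancellative Abelian semigroup operation on $\R^d$.
There is an embedding $\pi:\R^d\to\R^d$ with $\pi(x\circ y)=\pi(x)+\pi(y)$.
If $\circ$ is smooth and its translations are local diffeomorphisms, then $\pi$ is a diffeomorphism onto its image.
\end{proposition}

The proof is in Appendix~\ref{app:lin}. In general $\pi$ is neither surjective nor differentiable, so \eqref{eq:U} does not apply to it directly.

\subsection{Abelian Group Network}
\begin{theorem}[Universality for Cancellative Semigroups]\label{thm:sup}
Let $\circ$ be a continuous cancellative Abelian semigroup operation on $\R^d$.
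If $d=4$, assume in addition that $\circ$ is smooth and that its translations are local diffeomorphisms.
For every compact $\K\subset\R^d$, $n\geq2$ and $\epsilon>0$, there is $\phi\in\I$ such that
\[
\|A_\phi(X)-f_\circ(X)\|<\epsilon
\]
for all multisets $X$ of at most $n$ elements of $\K$.
\end{theorem}

The proof is in Appendix~\ref{app:sup}.
Lie group operations satisfy the additional assumption, so the statement contains Theorem 1 of \citet{Abe} in every dimension.
The next theorem shows that some additional assumption is needed when $d=4$, even for groups.

\begin{theorem}[Failure in Dimension Four]\label{thm:four}
There are a continuous Abelian group operation $\circ$ on $\R^4$, a compact set $\K$ and $\epsilon>0$ such that
\[
\sup_{x,y\in\K}\|x\circ y-x\ast y\|\geq\epsilon
\]
for every locally Lipschitz Abelian semigroup operation $\ast$ on $\R^4$.
\end{theorem}

In particular, the bound holds for $A_\phi$ and $S_\phi$ whenever $\phi$ is locally bi-Lipschitz.
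The proof is in Appendix~\ref{app:four}.
It shows that a semigroup operation close to a group operation has additive coordinates close to those of the group. These coordinates are locally bi-Lipschitz if the operation is locally Lipschitz.

One extra coordinate avoids the obstruction for multiset functions.
Given a continuous cancellative $\circ$ on $\R^4$, apply Theorem~\ref{thm:sup} to its product with $(\R,+)$, pad the inputs with $0$, and discard the last output coordinate.

In $L^p$, neither cancellativity nor the restriction $d\neq4$ is needed.

\begin{theorem}[$L^p$-Universality]\label{thm:lp}
Let $d\geq2$, let $\K\subset\R^d$ be compact, and let $f_k\in L^p(\K^k;\R^d)$, $2\leq k\leq n$, be permutation invariant.
For every $\epsilon>0$ there is a single $\phi\in\I$ with
\[
\|A_\phi-f_k\|_{L^p(\K^k)}<\epsilon\qquad(2\leq k\leq n).
\]
In particular, Abelian group networks are $L^p$-universal for all locally bounded Borel Abelian semigroup operations on $\R^d$.
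\end{theorem}

The proof is in Appendix~\ref{app:lp}.
On the line, the order restricts what can be approximated in either norm.

\begin{theorem}[Characterization on the Line]\label{thm:line}
For a continuous Abelian semigroup operation $\circ$ on $\R$, the following are equivalent.
\begin{enumerate}
\item[(i)] It is a locally uniform limit of Abelian group network operations.
\item[(ii)] It is a limit of such operations in $L^p$ on compact sets.
\item[(iii)] There are no multisets $X_1,Y_1,\dots,X_m,Y_m$, $m\geq1$, with $\sum_iX_i=\sum_iY_i$ and $f_\circ(X_i)<f_\circ(Y_i)$ for all $i$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:line}.
For example, multiplication violates (iii) with $X_1=\{-1,2\}$, $Y_1=\{-1,1\}$, $X_2=\{1\}$ and $Y_2=\{2\}$.

\subsection{Abelian Semigroup Network}
We can now answer the universality question for the second model.

\begin{corollary}[Universality of Abelian Semigroup Networks]\label{cor:asn}
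Theorems~\ref{thm:sup} and~\ref{thm:lp} hold with $S_\phi$ in place of $A_\phi$.
For the class of all continuous Abelian semigroup operations on $\R^d$, each of the two models is $L^p$-universal if and only if $d\geq2$, and neither is sup-universal for any $d$.
\end{corollary}

The proof is in Appendix~\ref{app:asn}. For $d\geq2$, the last assertion follows from the stronger result below.

\subsection{Multiset Architecture}
By Proposition~\ref{prop:lin}, a continuous cancellative operation can be computed by sum pooling in dimension $d$, however large the multiset is.
For general Abelian semigroups no fixed dimension suffices, even approximately.

\begin{theorem}[Latent Dimension of an Abelian Semigroup]\label{thm:latent}
Let $d\geq2$. There are a continuous Abelian semigroup operation $\circ$ on $\R^d$ and numbers $\epsilon_n>0$, $n\geq2$, with the following property.
If $\psi:B_1\to\R^D$ is continuous, $\rho:\R^D\to\R^d$ is arbitrary, and
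\begin{equation}\label{eq:pool}
\sup_{x_1,\dots,x_n\in B_1}\Big\|\rho\Big(\sum_{i=1}^n\psi(x_i)\Big)-x_1\circ\dots\circ x_n\Big\|<\epsilon_n,
\end{equation}
then $D\geq n$.
If the sum is replaced by the coordinatewise product and $\rho$ is continuous, then $D\geq n/2$.
\end{theorem}

The proof is in Appendix~\ref{app:latent}.
Since $2nd+1$ dimensions always suffice, linear growth in $n$ is the correct order.

Theorem~\ref{thm:lp} also bears on size generalization, because the functions $f_k$ there are unrelated to one another.
A network can be arbitrarily close to $x+y$ in mean square on pairs, and arbitrarily close to any prescribed square-integrable symmetric function on triples.
Thus a small average error on pairs does not by itself control larger multisets. Further hypotheses are needed, such as the uniform error and Lipschitz bounds in Theorem 3 of \citet{Abe}.

\section{Conclusion and Future Work}
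We extended the sup-universality of Abelian neural networks from Lie groups to continuous cancellative semigroups in every dimension except four, where we showed that the extension is false.
In $L^p$ with $d\geq2$, the same networks approximate all locally bounded Borel Abelian semigroup operations.

Several questions remain.
Our results give no bounds on network size.
We have an exact description of the uniform closure only for the group network with $d=1$.
We also do not know whether Theorem~\ref{thm:latent} holds for $d=1$, or whether its bound can be raised to order $nd$.

\appendix
\section{Proofs}
\subsection{Known Results Used in the Proofs}
\begin{description}
\item[(F1)] A locally compact Hausdorff group with continuous multiplication has continuous inversion \citep{Ellis}.
A connected Hausdorff Abelian topological group that is locally homeomorphic to $\R^d$ is isomorphic to $\R^k\times\mathbb{T}^{d-k}$ for some $k$, where $\mathbb{T}$ is the circle \citep{Pont}.

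\item[(F2)] The restriction of an embedding $\pi:\R^d\to\R^d$ to a closed ball $B$ extends to a homeomorphism of $\R^d$.
This is a form of the generalized Schoenflies theorem \citep{Brown}. Indeed, $\pi(\partial B)$ is bicollared, so its closed exterior in $\R^d\cup\{\infty\}$ is a cell, and one extends by coning from $\infty$.
If $\pi$ is a diffeomorphism onto its image, the extension can be chosen to be a diffeomorphism \citep{Palais}.

\item[(F3)] For $d\neq4$, every homeomorphism of $\R^d$ is a locally uniform limit of diffeomorphisms of $\R^d$.
For $d\leq3$ see \citet{Munkres}. For $d\geq5$ this is the theorem of \citet{Connell} and Bing on stable homeomorphisms, combined with \citet{Kirby}; see also \citet{Muller}.

\item[(F4)] If homeomorphisms $\phi_j$ of $\R^d$ converge locally uniformly to a homeomorphism $h$, then $\phi_j^{-1}\to h^{-1}$ locally uniformly \citep{Arens}.
Hence $A_{\phi_j}\to A_h$ and $S_{\phi_j}\to S_h$ locally uniformly for each multiset size.

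\item[(F5)] Let $U\subset\R^4$ be open and $C\subset U$ compact. Suppose that embeddings $g_j:U\to\R^4$ converge uniformly to the inclusion.
For large $j$ there are homeomorphisms $H_j$ of $\R^4$ that agree with $g_j$ on $C$ and converge uniformly to the identity \citep{EK}.
If the $g_j$ are locally bi-Lipschitz, the $H_j$ can be chosen locally bi-Lipschitz \citep{Sullivan,TV}. These deformation theorems hold in all dimensions.

\item[(F6)] Some closed topological $4$-manifold has no quasiconformal structure \citep{DS}.
In particular it has no Lipschitz structure, that is, no atlas with locally bi-Lipschitz transition maps.

\item[(F7)] If $K_1,\dots,K_m\subset\R^m$ are compact and connected, and $0,z_i\in K_i$, then
$\vol(K_1+\dots+K_m)\geq|\det(z_1,\dots,z_m)|$ \citep[Theorem 4]{BJJ}.

\item[(F8)] Let $F$ be a continuous map from a closed ball of radius $s$ in $\R^d$ to $\R^d$, with $\|F(u)-u\|\leq\eta<s$. Its image contains every point $w$ of the concentric ball of radius $s-\eta$.
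This is Brouwer's fixed point theorem for $u\mapsto w+u-F(u)$.
\end{description}

\subsection{Proof of Proposition \ref{prop:lin}}\label{app:lin}
\begin{proof}
Let $S=(\R^d,\circ)$. Since $S$ is cancellative and commutative, it is a subsemigroup of its group of differences $G=S-S$, which we write additively.
Call $U\subset G$ open if $(U+g)\cap S$ is open in $S$ for every $g\in G$. This defines a translation-invariant topology.

If $V\subset S$ is open and $a,b\in S$, then
\[
(V+a-b)\cap S=L_b^{-1}(L_a(V)),
\]
which is open by invariance of domain. Thus $S$, with its original topology, is an open subspace of $G$.
The open sets $S-s$, $s\in S$, cover $G$, and $S-(s+s')$ contains both $S-s$ and $S-s'$. Therefore
\begin{equation}\label{eq:translate}
\text{every compact subset of $G$ has a translate inside $S$.}
\end{equation}

Applying \eqref{eq:translate} to pairs of points shows that $G$ is Hausdorff and locally homeomorphic to $\R^d$.
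Addition is continuous on $S\times S$, and hence everywhere by translation.
By (F1), $G$ is a topological group. It is connected because $G=S-S$.
By \eqref{eq:translate}, every loop can be translated into the contractible set $S$, so $G$ is simply connected.
Now (F1) gives an isomorphism $G\to\R^d$ of topological groups. Its restriction to $S$ is $\pi$.

Under the smoothness assumption, use the charts $S+g\to S$, $u\mapsto u-g$. Their transition maps have the form $L_b^{-1}L_a$ and are smooth.
Addition is smooth in this atlas, and so is inversion by the implicit function theorem.
Hence $G$ is a Lie group. A topological isomorphism of Lie groups is a diffeomorphism, which proves the last claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sup}}\label{app:sup}
\begin{proof}
Choose a closed ball $B$ containing $f_\circ(X)$ for all multisets $X$ of at most $n$ elements of $\K$. In particular $\K\subset B$.
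Take $\pi$ from Proposition~\ref{prop:lin}. By (F2) there is a homeomorphism $h$ of $\R^d$ equal to $\pi$ on $B$. For each such $X$,
\[
\sum_{x\in X}h(x)=\pi(f_\circ(X))=h(f_\circ(X)),
\]
so $A_h(X)=f_\circ(X)$.
If $d\neq4$, then $h$ is a locally uniform limit of diffeomorphisms by (F3).
If $d=4$, the additional assumption lets us choose $h$ to be a diffeomorphism.
In both cases \eqref{eq:U} gives $\phi_j\in\I$ with $\phi_j\to h$ locally uniformly, and (F4) finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:four}}\label{app:four}
Let $Q=[0,1]^4$. We first recover additive coordinates from a semigroup operation that is only uniformly close to addition.

\begin{lemma}[Rigidity of Addition]\label{lem:rigid}
Let $\oplus$ be a continuous Abelian semigroup operation on $\R^4$ with
$\|u\oplus v-u-v\|\leq\delta$ for $u,v\in B_{10}$, where $0<\delta\leq1/20$.
Then there is a local homeomorphism $E:\R^4\to\R^4$, injective on $Q$, such that
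\[
E(s+t)=E(s)\oplus E(t)\quad(s,t\in\R^4),\qquad \|E(t)-t\|\leq5\delta\quad(t\in Q).
\]
\end{lemma}

\begin{proof}
\emph{An open subgroup.}
The map $u\mapsto2u-(u\oplus u)$ sends $B_\delta$ into itself. A fixed point $e$ satisfies $e\oplus e=e$.
By (F8), the image of $u\mapsto e\oplus u$ contains $B_9$. Since $e$ is idempotent, $e\oplus w=w$ for all $w\in B_9$.
For $u\in B_9$, apply (F8) to $v\mapsto(u\oplus v)-u$ on $B_{10}$. It takes the value $e-u$, so $u\oplus v=e$ for some $v$.
Thus $B_9$ is contained in the Abelian group
\[
H=\{u: e\oplus u=u\text{ and }u\oplus v=e\text{ for some }v\}.
\]
Let $U$ be the interior of $B_9$.
For $g\in H$, translation by $g$ is continuous and injective on $U$. So $g\oplus U\subset H$ is an open neighborhood of $g$ in $\R^4$, and $H$ is open.

By (F1), there is a covering homomorphism $P$ from $(\R^4,+)$ onto the identity component of $H$. This component contains $U$.
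Lift the inclusion of $U$ to a continuous map $\lambda:U\to\R^4$ with $P(\lambda(u))=u$ and $\lambda(e)=0$. The map $\lambda$ is injective, hence open.
On $B_4\times B_4$, the continuous function $\lambda(u\oplus v)-\lambda(u)-\lambda(v)$ takes values in the discrete group $\ker P$ and vanishes at $(e,e)$. Therefore
\begin{equation}\label{eq:lambda}
\lambda(u\oplus v)=\lambda(u)+\lambda(v)\qquad(u,v\in B_4).
\end{equation}

\emph{Normalization.}
Let $M$ be the linear map that agrees with $\lambda$ on the standard basis, and put $E=PM$. This is a continuous homomorphism.
For $b\in\{0,1\}^4$, let $y_b$ be the $\oplus$-product of the basis vectors occurring in $b$, with $y_0=e$.
Then $\|y_b-b\|\leq3\delta$, and $\lambda(y_b)=Mb$ by \eqref{eq:lambda}.

We claim that for every dyadic $t\in[0,1)^4$ there is $z_t$ with
\[
\|z_t-t\|\leq5\delta,\qquad\lambda(z_t)=Mt .
\]
We use induction on the number of binary digits, starting from $z_0=e$.
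Write $t=(b+t')/2$, where $b\in\{0,1\}^4$ and $t'$ has fewer digits.
The point $w=y_b\oplus z_{t'}$ satisfies $\|w-2t\|\leq9\delta$ and $\lambda(w)=2Mt$.
The map $z\mapsto(w+2z-(z\oplus z))/2$ sends $B_4$ into the closed ball of radius $5\delta$ about $t$, which lies in $B_4$.
A fixed point $z_t$ satisfies $z_t\oplus z_t=w$, so $\lambda(z_t)=Mt$ by \eqref{eq:lambda}. This proves the claim.

Applying $P$ gives $E(t)=z_t$. By continuity, $\|E(t)-t\|\leq5\delta$ and $\lambda(E(t))=Mt$ on all of $Q$.
Since $5\delta<1/2$, the set $E(Q)$ has interior points by (F8). Hence so does $M(Q)=\lambda(E(Q))$, and $M$ is invertible.
It follows that $E$ is a local homeomorphism and is injective on $Q$.
\end{proof}

\begin{lemma}[Regularity of Additive Coordinates]\label{lem:lip}
Let $\ast$ be a locally Lipschitz binary operation on $\R^4$.
A local homeomorphism $F:\R^4\to\R^4$ with $F(s+t)=F(s)\ast F(t)$ is locally bi-Lipschitz.
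\end{lemma}

\begin{proof}
Put $m(v)=\|F(v)-F(0)\|$ and fix $R\geq1$. Multiplying by $F(s)$ and by $F(-s)$ gives a constant $L$ with
\begin{equation}\label{eq:homog}
L^{-1}m(v)\leq\|F(s+v)-F(s)\|\leq Lm(v)\qquad(s,v\in B_R).
\end{equation}
It suffices to show that $m(v)$ is comparable to $\|v\|$ for small $v$.

Choose $0<a\leq1/2$ such that $F$ is injective on $B_{2a}$. Let $c>0$ be the minimum of $m$ on $\{a\leq\|v\|\leq2a\}$.
For $0<\|v\|\leq a$ and $N=\lceil a/\|v\|\rceil$, telescoping and \eqref{eq:homog} give $c\leq m(Nv)\leq NLm(v)$.
Thus $m(v)\geq c\|v\|/(2aL)$.

By this bound and \eqref{eq:homog}, the restriction of $F$ to the interior of $B_{a/2}$ has a Lipschitz inverse. The domain of this inverse is open, and its image has positive measure.
By Rademacher's theorem and the area formula, the inverse has a nonsingular derivative at some point $F(s_0)$.
As $F$ is continuous, $\|F(s_0+v)-F(s_0)\|\leq C\|v\|$ for some $C$ and all small $v$.
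Then \eqref{eq:homog} gives $m(v)\leq LC\|v\|$.
\end{proof}

The next lemma is a version of a corollary of \citet{DS}. We need it on a compact cube, so we include the standard gluing argument.

\begin{lemma}\label{lem:ds}
There is a homeomorphism $h$ of $\R^4$ whose restriction to the interior of $Q$ is not a uniform limit of locally bi-Lipschitz embeddings.
\end{lemma}

\begin{proof}
Suppose that there is none.
Let $f:O\to\R^4$ be an embedding of a Lipschitz $4$-manifold.
Call a compact set $C\subset O$ \emph{good} if, on some open neighborhood of $C$, the map $f$ is a uniform limit of locally bi-Lipschitz embeddings.
Each point has a good compact neighborhood. To see this, take a Lipschitz chart onto $\R^4$ sending the point to the center of $Q$, and use (F2) and the supposition.

Let $C_1,C_2$ be good, with approximations $g_j$ on $N_1\supset C_1$ and $g'_j$ on $N_2\supset C_2$.
Choose a compact neighborhood $W$ of $C_1\cap C_2$ in $N_1\cap N_2$, and an open set $U\supset f(W)$ with compact closure in $f(N_1\cap N_2)$.
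By (F8), $U\subset g'_j(N_1\cap N_2)$ for large $j$. The maps $g_j(g'_j)^{-1}$ converge uniformly on $U$ to the inclusion.
Apply (F5) to a compact neighborhood of $f(W)$ in $U$. This gives locally bi-Lipschitz homeomorphisms $H_j\to\mathrm{id}$ with $H_jg'_j=g_j$ on $W$ for large $j$.

Shrink the neighborhoods so that $N_1\cap N_2\subset W$. Then $g_j$ and $H_jg'_j$ glue to locally bi-Lipschitz maps on $N_1\cup N_2$ that converge uniformly to $f$.
On a fixed compact neighborhood of $C_1\cup C_2$ these maps are eventually injective. Indeed, sufficiently close points lie in a common $N_i$, and all other pairs have $f$-images a definite distance apart.
So $C_1\cup C_2$ is good. Consequently every compact subset of $O$ is good.

Now cover any closed topological $4$-manifold by finitely many compact sets, each inside a chart.
Suppose that an open neighborhood $N$ of the union $C$ of some of them has a Lipschitz structure. Let $f:V\to\R^4$ be a chart around the next set $C'$.
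Choose a compact neighborhood $W$ of $C\cap C'$ in $N\cap V$. It is good for $f|_{N\cap V}$, with approximations $g_j$.
The topological part of (F5), applied to $g_jf^{-1}$, gives a homeomorphism $H$ of $\R^4$ with $Hf=g_j$ on $W$ for some $j$.
Shrink $N$ and $V$ around $C$ and $C'$ so that $N\cap V\subset W$. The chart $Hf$ is then compatible with the structure on $N$.
By induction the whole manifold has a Lipschitz structure, contradicting (F6).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:four}]
Take $h$ from Lemma~\ref{lem:ds} and define the group operation $x\circ y=h(h^{-1}(x)+h^{-1}(y))$.
If no $\K$ and $\epsilon$ work, there are locally Lipschitz Abelian semigroup operations $\ast_j$ converging locally uniformly to $\circ$. Then
\[
u\oplus_jv=h^{-1}\big(h(u)\ast_jh(v)\big)
\]
converges locally uniformly to $u+v$.
For large $j$, Lemma~\ref{lem:rigid} gives maps $E_j$ that converge uniformly to the identity on $Q$.
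The local homeomorphisms $F_j=hE_j$ satisfy $F_j(s+t)=F_j(s)\ast_jF_j(t)$, so they are locally bi-Lipschitz by Lemma~\ref{lem:lip}.
They are injective on $Q$ and converge to $h$ uniformly there. This contradicts the choice of $h$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lp}}\label{app:lp}
\begin{proof}
Extending the $f_k$ by zero, we may assume that $\K$ is a cube.
By density and averaging over permutations, we may assume that the $f_k$ are continuous.
Fix an open ball $B$ of radius $r$ about $0$ that contains $\K$ and all values of the $f_k$.
By \eqref{eq:U} and (F4), it suffices to find a diffeomorphism in place of $\phi$.

Let $\delta>0$. Subdivide $\K$ finely and shrink each cell slightly about its center.
This gives disjoint closed cubes $Q_1,\dots,Q_m$ of diameter at most $\delta$, with centers $z_i$ and union $E$.
We can arrange that $\vol(\K\setminus E)\leq\delta$ and that $f_k$ varies by at most $\delta$ on each product of $k$ of the cubes.

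Let $\alpha$ range over the multisets of at most $n$ indices from $\{1,\dots,m\}$. Put $y_{\{i\}}=z_i$.
For $\alpha=\{i_1,\dots,i_k\}$ with $k\geq2$, choose pairwise distinct points
\[
y_\alpha\in B\setminus E,\qquad\|y_\alpha-f_k(z_{i_1},\dots,z_{i_k})\|<2\delta .
\]
This is possible because the open set $B\setminus E$ meets every open ball of radius $2\delta$ centered in $B$.
Put $a_\alpha=\sum_{i\in\alpha}(n+1)^iv$, where $v\neq0$ is so small that all $a_\alpha$ lie in $B$.
These points are distinct by uniqueness of expansions in base $n+1$.
Since $d\geq2$, the diffeomorphisms compactly supported in $B$ act transitively on ordered tuples of distinct points of $B$.
So one of them, $g$, satisfies $g(y_\alpha)=a_\alpha$ for all $\alpha$.

Choose a smooth vector field $V$ with $V(x)=z_i-x$ on each $Q_i$. We take its support to be a compact subset of $B$ that avoids all $y_\alpha$ with $|\alpha|\geq2$.
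Let $c_t$ be its flow, and put $h_t=gc_t$. On $Q_i$ we have $c_t(x)=z_i+e^{-t}(x-z_i)$.
Hence, uniformly for $x_j\in Q_{i_j}$,
\[
g^{-1}\Big(\sum_{j=1}^kh_t(x_j)\Big)\longrightarrow g^{-1}(a_\alpha)=y_\alpha\qquad(t\to\infty),
\]
where $\alpha=\{i_1,\dots,i_k\}$.
For $k\geq2$, all the maps $c_t^{-1}$ are the identity on one neighborhood of $y_\alpha$.
So for large $t$ we have $\|A_{h_t}-f_k\|\leq4\delta$ on $E^k$, for all $2\leq k\leq n$.

It remains to bound the error off $E^k$.
The map $h_t$ is the identity outside $B$, so it preserves both $B$ and the dilated ball $nB$.
Therefore $\|A_{h_t}\|\leq nr$ on $\K^k$, and
\[
\|A_{h_t}-f_k\|_{L^p(\K^k)}^p\leq(4\delta)^p\vol(\K)^k+\big((n+1)r\big)^p\,k\,\delta\vol(\K)^{k-1}.
\]
Since $r$ does not depend on $\delta$, the right side tends to $0$ with $\delta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:line}}\label{app:line}
\begin{proof}
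A homeomorphism $\phi$ of $\R$ is monotone, and $A_{-\phi}=A_\phi$. So $A_\phi$ is increasing in each variable.

Clearly (i) implies (ii). Under (ii), some sequence of network operations converges to $\circ$ almost everywhere, and hence on a dense set.
Every point of $\R^2$ is interior to arbitrarily small rectangles whose lower left and upper right corners lie in this set.
On such a rectangle each network is bounded by its values at those two corners. Continuity of $\circ$ and compactness now give (i).

Assume (i), and suppose that multisets as in (iii) exist.
Locally uniform convergence of binary operations implies convergence of their iterates. So $A_\phi(X_i)<A_\phi(Y_i)$ for all $i$, for some increasing $\phi$.
Then $\sum_{x\in X_i}\phi(x)<\sum_{y\in Y_i}\phi(y)$. Summing over $i$ contradicts $\sum_iX_i=\sum_iY_i$.

Assume (iii). Let $\K=[-R,R]$ with $R$ a positive integer, and let $\delta=1/N$ for an integer $N\geq1$.
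Let $\Gamma$ be a finite segment of $\delta\mathbb{Z}$ that extends beyond $\K$ and $\K\circ\K$ on both sides.
Consider the following inequalities in unknowns $h(x)$, $x\in\Gamma$:
\[
\sum_{x\in X}h(x)<\sum_{y\in Y}h(y)\quad\text{whenever }f_\circ(X)<f_\circ(Y),
\]
where $X,Y$ range over multisets of one or two elements of $\Gamma$.
If this finite system had no solution, Gordan's theorem would give a nontrivial nonnegative combination of the inequalities in which all unknowns cancel.
The coefficients are integers, so the weights can be chosen to be integers. This contradicts (iii).

A solution is strictly increasing on $\Gamma$, by the inequalities for singletons. Extend it to an increasing diffeomorphism $h$ of $\R$.
For $x,y\in\Gamma\cap\K$, choose $u,v\in\Gamma$ with $u<x\circ y<v$ and $v-u\leq2\delta$.
Then $h(u)<h(x)+h(y)<h(v)$, so $|A_h(\{x,y\})-x\circ y|<2\delta$.
By monotonicity of $A_h$ and uniform continuity of $\circ$, the error on all of $\K^2$ tends to $0$ with $\delta$.
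Now \eqref{eq:U} and (F4) give (i).
\end{proof}

\subsection{Proof of Corollary \ref{cor:asn}}\label{app:asn}
\begin{proof}
Theorems~\ref{thm:sup} and~\ref{thm:lp}, applied to the class of all diffeomorphisms, give a diffeomorphism $h$ for which $A_h$ has the required accuracy.
Choose a compact interval containing the coordinates of all sums of at most $n$ elements of $h(\K)$.
Let $\sigma$ be a diffeomorphism of $\R$ equal to $\exp$ on this interval, and let it act coordinatewise.
Then $S_{\sigma h}=A_h$ on multisets of at most $n$ elements of $\K$. The first claim follows from \eqref{eq:U} and (F4).

For $d=1$, the operations of both models are weakly monotone in $x$ for each fixed $y$.
An $L^p$ limit therefore agrees almost everywhere with a monotone function of $x$, for almost every $y$.
The Abelian semigroup operation $|xy|$ does not have this property on $[-1,1]^2$. So neither model is $L^p$-universal or sup-universal.

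For $d\geq2$, locally uniform approximation of the operation in Theorem~\ref{thm:latent} would give uniform approximation of its $n$-fold iterate on $B_1^n$, with $D=d$. This is impossible for $n>2d$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:latent}}\label{app:latent}
The proof reduces the pooling problem to the completion of a partial matrix to one of low rank. The following lemma supplies the linear structure.

\begin{lemma}[Linearization]\label{lem:linear}
Let $D<n$, and let $(\gamma_a,g_a):[0,1]\to\R^D\times\R$ be finitely many continuous paths starting at $0$.
Suppose that for all indices $a_1,\dots,a_n$, with repetitions allowed, and all $u,u'\in[0,1]^n$,
\[
\sum_i\gamma_{a_i}(u_i)=\sum_i\gamma_{a_i}(u'_i)\quad\Longrightarrow\quad
\Big|\sum_ig_{a_i}(u_i)-\sum_ig_{a_i}(u'_i)\Big|\leq\eta .
\]
Then there is $w\in\R^D$ with $|g_a(u)-w\cdot\gamma_a(u)|\leq(2n)^n\eta$ for all $a$ and $u$.
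\end{lemma}

\begin{proof}
Let $k\leq n-1$ be the dimension of the span of all vectors $\gamma_a(u)$.
Choose $k$ of them, $\gamma_{a_i}(t_i)$, that span a parallelepiped of maximal volume, and use them as a basis of the span.
By Cramer's rule, every $\gamma_a(u)$ has coordinates in $[-1,1]^k$.
Choose $w$ with $w\cdot\gamma_{a_i}(t_i)=g_{a_i}(t_i)$ for $i\leq k$.
Replacing $g_a$ by $g_a-w\cdot\gamma_a$ preserves the hypothesis, so we may assume that $g_{a_i}(t_i)=0$ for $i\leq k$.

Take any $a_{k+1}$ and $t_{k+1}$. Let $Z\subset\R^k\times\R$ be the Minkowski sum of the images of the paths with indices $a_1,\dots,a_{k+1}$.
By (F7), $\vol(Z)\geq|g_{a_{k+1}}(t_{k+1})|$.
On the other hand, $Z$ projects into $[-n,n]^k$.
Each fiber of this projection has diameter at most $\eta$, by the hypothesis with $u_i=u'_i=0$ for $i>k+1$.
Fubini's theorem gives $\vol(Z)\leq(2n)^k\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:latent}]
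\emph{The semigroup.}
For each prime $q$, take the $q^2$ points and the $q^2$ nonvertical lines of the plane $\mathbb{F}_q^2$. There are $q^3$ incidences between them.
Let $\Lambda$ be the disjoint union of all these points and lines, and write $q(a)$ for the prime belonging to $a\in\Lambda$.
Order $\Lambda$ by placing each point below the lines through it, and adjoin a top element $\infty$.
Two distinct points lie on at most one line, so any two elements have a least upper bound $a\vee b$.

For the incident pairs $a\in\ell$, choose numbers $c_{\ell,a}\in[1,2]$ that are algebraically independent over $\mathbb{Q}$. Put $c_{a,a}=1$ for all $a\in\Lambda$.
On $T=\{0\}\cup(\Lambda\times(0,1])$, let $0$ be absorbing and define
\[
(a,s)\bullet(b,t)=
\begin{cases}
(m,\ s^{c_{m,a}}\,t^{c_{m,b}})&\text{if }m=a\vee b\neq\infty,\\
0&\text{otherwise.}
\end{cases}
\]
This operation is commutative.
A chain in $\Lambda$ has at most two elements, so $c_{m,b}c_{b,a}=c_{m,a}$ whenever $a\leq b\leq m$ in $\Lambda$.
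Hence a product of elements $(a_i,t_i)$, with any bracketing, equals $(m,\prod_it_i^{c_{m,a_i}})$ if $m=\bigvee_ia_i\neq\infty$, and equals $0$ otherwise. So $\bullet$ is associative.

\emph{Realization in $\R^d$.}
Choose pairwise disjoint open arcs $J_a$, $a\in\Lambda$, of the unit circle, with midpoints $\theta_a\in\R^2$.
Identify $(a,t)$ with $t\theta_a/q(a)$, and $0$ with the origin.
Each leg $\{a\}\times(0,1]$ is open in $T$, so $\bullet$ is continuous at pairs of nonzero points.
It is continuous at the other pairs because $\|x\bullet y\|\leq\min(\|x\|,\|y\|)$.

Take continuous functions $\beta_a$ from the circle to $[0,1]$, supported in $J_a$, with $\beta_a(\theta_a)=1$. For $s\geq0$ and a unit vector $\theta$, put
\[
r(s\theta)=\sum_{a\in\Lambda}\beta_a(\theta)\min\big(s,1/q(a)\big)\,\theta_a .
\]
At each point at most one term is nonzero, and each prime contributes finitely many terms. So the series converges uniformly, and $r$ is a continuous retraction of $\R^2$ onto $T$.
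Extend $r$ to $\R^d$ by first projecting onto $\R^2$.
Then $x\circ y=r(x)\bullet r(y)$ is a continuous Abelian semigroup operation on $\R^d$, and it equals $\bullet$ on $T\subset B_1$.

\emph{The choice of $\epsilon_n$.}
Fix a prime $q>2n$, and consider only its points $a$ and lines $\ell$.
Introduce vector variables $w_\ell,v_a\in\R^{n-1}$.
The $q^3$ polynomials $w_\ell\cdot v_a$, $a\in\ell$, involve $2q^2(n-1)<q^3$ scalar variables. Hence they satisfy a nonzero polynomial relation with rational coefficients.
The array $(c_{\ell,a})$ does not satisfy this relation, so it has positive distance from its zero set.
Thus there is $\Delta>0$ such that
\begin{equation}\label{eq:rank}
\max_{\ell,\ a\in\ell}|c_{\ell,a}-w_\ell\cdot v_a|\geq\Delta\qquad\text{for all choices of }w_\ell,v_a\in\R^{n-1}.
\end{equation}
Set $\epsilon_n=\Delta/(4qe^{2n}(2n)^n)$.

\emph{Sum pooling.}
Suppose that \eqref{eq:pool} holds with $D<n$, and let $\epsilon<\epsilon_n$ be its left side. Padding with zeros, we may take $D=n-1$.
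For each point $a$ and $u\in[0,1]$, put $\gamma_a(u)=\psi((a,e^{-u}))-\psi((a,1))$.

Fix a line $\ell$ and points $a_1,\dots,a_n\in\ell$. The product of the elements $(a_i,e^{-u_i})$ is
\[
\Big(\ell,\ \exp\Big(-\sum_ic_{\ell,a_i}u_i\Big)\Big)
\]
unless all $a_i$ equal one point $a$. In that case it is $(a,\exp(-\sum_iu_i))$.
If $\sum_i\gamma_{a_i}(u_i)=\sum_i\gamma_{a_i}(u'_i)$, then $\rho$ receives the same input for $u$ and $u'$. The two products are therefore within $2\epsilon$ of each other.
We have $|s-s'|\leq e^{2n}|e^{-s}-e^{-s'}|$ on $[0,2n]$, and $c_{\ell,a}\leq2$. So in both cases
\[
\Big|\sum_ic_{\ell,a_i}(u_i-u'_i)\Big|\leq\eta:=4qe^{2n}\epsilon .
\]
Apply Lemma~\ref{lem:linear} to the paths indexed by $a\in\ell$, with $g_a(u)=c_{\ell,a}u$. It gives $w_\ell$ such that
\[
|c_{\ell,a}-w_\ell\cdot\gamma_a(1)|\leq(2n)^n\eta<\Delta\qquad(a\in\ell).
\]
The vectors $v_a=\gamma_a(1)$ do not depend on $\ell$, so this contradicts \eqref{eq:rank}.

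\emph{Product pooling.}
For $\tau>0$, put $\psi_\tau=\log(\psi+\mathrm{i}\tau)\in\mathbb{C}^D$ and $\tilde\rho(z)=\rho(\operatorname{Re}\exp z)$, with the principal logarithm and the exponential acting coordinatewise.
The map $\psi_\tau$ is continuous. Since $\rho$ is continuous,
\[
\tilde\rho\Big(\sum_j\psi_\tau(x_j)\Big)\longrightarrow\rho\Big(\bigotimes_j\psi(x_j)\Big)\qquad(\tau\to0)
\]
uniformly on $B_1^n$.
If the product model has error less than $\epsilon_n$, then for small $\tau$ so does this sum model, which has real dimension $2D$. Hence $2D\geq n$.
\end{proof}

\end{document}
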